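# A Short Proof of Exact Clustering for Noisy Sparse Subspace Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse subspace clustering (SSC) links each data point to the points that appear in its Lasso representation. Even without false links, the resulting graph may break a cluster into pieces. Wang, Wang and Singh [1] showed that, under a restricted eigenvalue assumption, merging pieces with nearby spans recovers the clusters in the presence of adversarial noise. We give a short, self-contained proof. It tests the optimality of the Lasso solution against one vector, and it needs no bound on the coefficients or on the residual, and no matrix perturbation theorem. It also allows more noise and a wider range of tuning parameters. One constant in the original statement needs correcting: when the spans are computed from the observed data, the theorem is false with the separation constant 8. We prove it with 16 and show that no smaller constant works.

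## 1 INTRODUCTION

Trajectories of rigid objects and images of faces under changing light are familiar examples of data lying near a union of low-dimensional subspaces. Subspace clustering asks which points share a subspace. The SSC algorithm of Elhamifar and Vidal [2] regresses each point on the others with an $\ell_1$ penalty, and reads the clusters from the graph of nonzero coefficients.

Most guarantees for SSC say that this graph has no edge between different clusters [2, 3, 4, 5]. A cluster may nevertheless be disconnected [6]. Wang, Wang and Singh [1, Theorem 3.2] deal with this by estimating a subspace from each connected component and merging the estimates. The main difficulty is to show that every component has enough points to determine a subspace.

In this paper we obtain that fact from one inequality. We compare the Lasso solution with a representation that deliberately overshoots the clean data point in the direction of the clean residual. The $\ell_1$ penalty then cancels the effect of the noise, however large the coefficients are. The full proof is in Appendix A. The counter-examples in Section 3.3 and Appendix B serve only to identify the correct separation constant.

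### 1.1 Problem setup and notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $e_i$ for the $i$th coordinate vector, and $P_{\mathcal S}$ for the orthogonal projection onto a subspace $\mathcal S$.

The clean data $X=(x_1,\dots,x_N)\in\mathbb R^{n\times N}$ have unit columns. Point $i$ has a label $z_i\in\{1,\dots,L\}$ and lies in the $d$-dimensional subspace $\mathcal S^{(z_i)}$. We observe $Y=X+E=(y_1,\dots,y_N)$, where each column of $E$ has norm at most $\xi$, with $\xi>0$. Thus

$$\|Eb\|\le \xi\|b\|_1\qquad\text{for all } b\in\mathbb R^N. \tag{1.1}$$

A graph on $\{1,\dots,N\}$ has the *self-expressiveness property* (SEP) if each edge joins two points with the same label.

## 2 RELATED WORK

Conditions for SEP were established for noiseless data in [2, 3] and for noisy data in [4, 5, 7]. Like [1], we take SEP as a hypothesis. Nasihatkon and Hartley [6] showed that it does not imply connectivity when $d\ge4$. Merging components was suggested for noiseless data in [2]. The noisy algorithm, its assumptions, and the plan of bounding the Lasso support from below are all due to [1]. Later discussions of connectivity [8, 9] cite that theorem, but we know of no other proof of it. Table 1 compares the two arguments.

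**Table 1.** Ingredients of the two proofs. Here $\rho$ is the inradius and $\sigma$ is the restricted eigenvalue.

| | Wang, Wang and Singh [1] | This paper |
|---|---|---|
| Bound on the Lasso coefficients | imported from [4] | not needed |
| Bound on the Lasso residual | derived from the coefficient bound | not needed |
| Support size | two geometric propositions and a perturbation estimate for inner products | one test vector |
| Subspace estimation | Wedin's theorem | one projection |
| Noise allowed | $\xi<\rho^2\sigma/(16(1+\rho))$ | $\xi\le\rho\sigma/6$ |

Our tools are standard. The inradius bounds the $\ell_1$ cost of an exact representation; see [3] and [10, Lemma 3.1]. Wang and Xu [4] compare the Lasso solution with an exact representation of the clean point, which is our test vector without the overshoot. Testing the first-order optimality inequality at a competitor is familiar from sharp oracle inequalities [11]. That an $\ell_1$ penalty pays for columnwise perturbations was observed by Xu, Caramanis and Mannor [12]. Lemma A.1 is an elementary case of the classical $\sin\Theta$ bounds [13]. What we add is the choice of test vector and the sharp separation constant.

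## 3 CLUSTERING CONSISTENT SSC

We first recall the noiseless argument, which our proof imitates. We then state the main theorem and show that its separation condition cannot be weakened.

### 3.1 The noiseless case

Suppose $x_i=Xc_i$, where $c_i$ is supported on other points of the same cluster. Then $a=e_i-c_i$ is nonzero and $Xa=0$. If any $d$ points of the cluster are linearly independent, $a$ must have at least $d+1$ nonzero entries. Each component therefore spans its subspace, and merging equal spans recovers the clusters [1, Theorem 3.1].

With noise, we will replace $Xa=0$ by an upper bound on $\|Xa\|$, and linear independence by a lower bound on singular values.

### 3.2 The noisy case

For each $i$, let $c_i$ be any solution of

$$\min_{c\in\mathbb R^N}\ \tfrac12\|y_i-Yc\|^2+\lambda\|c\|_1\quad\text{subject to}\quad \langle c,e_i\rangle=0. \tag{3.1}$$

The *angular distance* between subspaces is

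$$d(\mathcal S,\mathcal S')=\tfrac12\|P_{\mathcal S}-P_{\mathcal S'}\|_F^2. \tag{3.2}$$

For $d$-dimensional subspaces this is the sum of the squared sines of the canonical angles, as in [1]. Its square root is a metric.

> **Algorithm 1** (Algorithm 2 of [1]). Input: $Y$, $L$, $d$, $\lambda$.
>
> 1. Solve (3.1) for all $i$. Join $i$ and $j$ whenever $c_{ij}\ne0$ or $c_{ji}\neq0$.
> 2. In each connected component $V$ with $|V|\ge d$, pick $d$ points at random. Let $\hat{\mathcal S}_V$ be the span of these columns of $Y$.
> 3. Merge the components by single linkage under $d(\hat{\mathcal S}_V,\hat{\mathcal S}_{V'})$ until $L$ groups remain, and output these groups.

**Assumption 3.1** (Restricted eigenvalue [1]). For each $\ell$ there is $\sigma_\ell>0$ such that every matrix formed from $d$ columns of $X$ with label $\ell$ has smallest singular value at least $\sigma_\ell$.

We put $\sigma=\min_\ell\sigma_\ell$. Since the columns are unit vectors, $\sigma_\ell\le1$.

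**Definition 3.1** (Inradius [3, 4]). The inradius $\rho_\ell$ is the largest $\rho$ such that, for every $i$ with $z_i=\ell$, the set $\mathrm{conv}\{\pm x_j: z_j=\ell,\ j\ne i\}$ contains the ball of radius $\rho$ about the origin in $\mathcal S^{(\ell)}$.

Clearly $\rho_\ell\le1$. If $\rho_\ell>0$, then cluster $\ell$ has more than $d$ points, and for each $i$ in it,

$$\text{every }u\in\mathcal S^{(\ell)}\text{ equals }X\beta\text{ for some }\beta\text{ with }\beta_i=0\text{ and }\|\beta\|_1\le\|u\|/\rho_\ell. \tag{3.3}$$

**Theorem 3.1.** *Suppose that Assumption 3.1 holds, that the graph in Step 1 has SEP, and that*

$$3\xi\le\lambda\le\frac{\rho_\ell\sigma_\ell}{2}\qquad\text{for all }\ell. \tag{3.4}$$

*Then every $c_i$ has at least $d$ nonzero entries. If in addition*

$$d(\mathcal S^{(\ell)},\mathcal S^{(\ell')})>\frac{16\,d\,\xi^2}{\sigma^2}\qquad\text{for all }\ell\ne\ell', \tag{3.5}$$

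*then Algorithm 1 outputs the true clusters, whichever points it picks. If Step 2 uses the columns of $X$ instead of $Y$, then (3.5) can be replaced by the condition that the subspaces are distinct.*

The proof is in Appendix A. The following remarks compare this statement with [1, Theorem 3.2].

**Remark 1.** The hypotheses on $\lambda$ and $\xi$ in [1] are

$$2\xi(1+\xi)^2\Big(1+\frac1{\rho_\ell}\Big)<\lambda<\frac{\rho_\ell\sigma_\ell}2,\qquad \xi<\min\Big\{1,\frac{\rho_\ell^2\sigma_\ell}{16(1+\rho_\ell)}\Big\}. \tag{3.6}$$

They give $\lambda>4\xi$, so they imply (3.4).

**Remark 2.** The separation condition in [1] has 8 in place of 16, and the theorem there has two readings. The pseudocode takes spans of columns of $X$. Under that literal reading, Theorem 3.1 contains the printed statement. However, $X$ is not observed, and the proof in [1] takes spans of columns of $Y$. Under this intended reading, the statement is false with any constant below 16 (Section 3.3). The gap is in the last paragraph of the proof in [1], where Lemma C.1 and the triangle inequality yield the constant 32.

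**Remark 3.** One may normalize the columns of $Y$ before Step 1. Each normalized column is within $\arcsin\xi\le4\xi/3$ of $x_i$, and the spans in Step 2 do not change. The same proof then works for $4\xi\le\lambda\le\min_\ell\rho_\ell\sigma_\ell/2$, which still covers (3.6).

### 3.3 Discussion on the separation condition

Call an instance *$K$-admissible* if it satisfies Assumption 3.1, SEP, (3.6), and (3.5) with $K$ in place of 16. The hypotheses of [1, Theorem 3.2] say exactly that the instance is 8-admissible.

We use the usual optimality conditions for (3.1). A feasible $c$ is optimal if and only if its residual $r=y_i-Yc$ satisfies $|\langle r,y_j\rangle|\le\lambda$ for all $j\ne i$, with $\langle r,y_j\rangle=\lambda\,\mathrm{sign}\langle c,e_j\rangle$ on the support of $c$. By strict convexity of the squared norm, all solutions have the same residual.

**Proposition 3.1.** *For every $K<16$ there are two $K$-admissible instances with the same input $(Y,L,d,\lambda)$ and different true clusters. Hence no algorithm is correct on all $K$-admissible instances.*

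*Proof.* Take $d=1$, $L=2$, $\lambda=1/4$ and a small $\xi>0$. All points are unit vectors in $\mathbb R^2$, with the following polar angles.

| | points 1, 2 | points 3, 4 | points 5, 6 |
|---|---|---|---|
| observed $Y$ | $-2\xi$ | $0$ | $2\xi$ |
| first $X$ | $-\xi$ | $-\xi$ | $3\xi$ |
| second $X$ | $-3\xi$ | $\xi$ | $\xi$ |

In both instances the noise has norm at most $\xi$ and $\rho_\ell=\sigma_\ell=1$, so (3.6) holds for small $\xi$. The two true lines have angular distance $\sin^2 4\xi$, which exceeds $K\xi^2$ for small $\xi$.

Giving weight $1-\lambda$ to the twin of $y_i$ leaves the residual $\lambda y_i$. Its inner product is $\lambda$ with the twin, and less than $\lambda$ in absolute value with the other four points. So each point is joined only to its twin, and SEP holds in both instances. Points 3 and 4 belong with points 1 and 2 in the first instance, and with points 5 and 6 in the second. ∎

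The failure of Algorithm 1 is not special to lines or to repeated points.

**Proposition 3.2.** *For every $K<16$ there is a $K$-admissible instance with $d=4$ and pairwise distinct clean points on which Algorithm 1 fails with positive probability.*

The construction adapts the example of [6] and is given in Appendix B.

## 4 CONCLUSION

The exact clustering guarantee for noisy SSC rests on two facts. The Lasso coefficients nearly reconstruct the clean point, and any $d$ observed points of a cluster nearly span its subspace. Each has a direct proof of a few lines, and together they give the best possible separation constant. As in [1], the result depends on the worst-conditioned $d$ points of a cluster. We have not addressed the question, raised there, of relaxing this assumption under random noise.

## Appendix A PROOF OF THE THEOREM FOR NOISY SSC

The first lemma controls the estimated subspaces.

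**Lemma A.1.** *Under Assumption 3.1, the span $\hat{\mathcal S}$ of any $d$ columns of $Y$ with label $\ell$ satisfies $d(\hat{\mathcal S},\mathcal S^{(\ell)})\le d\xi^2/\sigma_\ell^2$.*

*Proof.* Write these columns as $Y_d=UM+E_d$, where $U$ is an orthonormal basis of $\mathcal S^{(\ell)}$ and the $d\times d$ matrix $M$ has smallest singular value at least $\sigma_\ell$. The projection $Q=I-P_{\hat{\mathcal S}}$ annihilates $Y_d$, so

$$\sigma_\ell\|QU\|_F\le\|QUM\|_F=\|QE_d\|_F\le\sqrt d\,\xi.$$

Since $\dim\hat{\mathcal S}\le d$, expanding (3.2) gives $d(\hat{\mathcal S},\mathcal S^{(\ell)})\le d-\|P_{\hat{\mathcal S}}U\|_F^2=\|QU\|_F^2$. ∎

The second lemma says that coefficients computed from the noisy data nearly reconstruct the clean point.

**Lemma A.2.** *If SEP holds, $z_i=\ell$ and $3\xi\le\lambda\le\rho_\ell$, then $\|x_i-Xc_i\|<2\lambda/\rho_\ell$.*

*Proof.* Put $\rho=\rho_\ell$, $a=e_i-c_i$ and $r=Ya$. By (3.1), $a$ minimizes $\frac12\|Yb\|^2+\lambda\|b\|_1$ over all $b$ with $b_i=1$. For any such $b$, compare $a$ with $a+t(b-a)$, use convexity of $\|\cdot\|_1$, and let $t\downarrow0$. This gives

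$$\lambda\|b\|_1\ \ge\ \lambda\|a\|_1+\langle r,\,r-Yb\rangle. \tag{A.1}$$

By SEP, $Xa\in\mathcal S^{(\ell)}$. Choose a unit vector $v\in\mathcal S^{(\ell)}$ with $\langle Xa,v\rangle=\|Xa\|$. Apply (3.3) to $u=x_i+3v$ and set $b=e_i-\beta$. Then

$$b_i=1,\qquad Xb=-3v,\qquad \|b\|_1\le1+4/\rho\le5/\rho.$$

Substituting this $b$ into (A.1),

$$
\begin{aligned}
\frac{5\lambda}{\rho}\ &\ge\ \lambda\|a\|_1+3\langle r,v\rangle+\langle r,\,r-Eb\rangle\\
&\ge\ 3\|Xa\|+(\lambda-3\xi)\|a\|_1-\tfrac14\|Eb\|^2.
\end{aligned}
$$

The second line uses $\langle r,v\rangle\ge\|Xa\|-\xi\|a\|_1$, which follows from (1.1), and completes the square in $r$. The term $(\lambda-3\xi)\|a\|_1$ is nonnegative. Also $\frac12\|Eb\|\le5\xi/(2\rho)<\lambda/\rho\le1$, so $\frac14\|Eb\|^2<\lambda/\rho$. Hence $3\|Xa\|<6\lambda/\rho$. ∎

*Proof of Theorem 3.1.* Let $z_i=\ell$ and $a=e_i-c_i$. Lemma A.2 and (3.4) give $\|Xa\|<\sigma_\ell$. If $c_i$ had fewer than $d$ nonzero entries, then by SEP the support of $a$ would lie in a set of $d$ points with label $\ell$. Assumption 3.1 would give $\|Xa\|\ge\sigma_\ell\|a\|\ge\sigma_\ell$, a contradiction. So every component has more than $d$ points, all with one label.

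Put $\mu=\sqrt d\,\xi/\sigma$, and measure distances in the metric $\sqrt{d(\cdot,\cdot)}$. By Lemma A.1, each estimate $\hat{\mathcal S}_V$ is within $\mu$ of its true subspace. By (3.5), the true subspaces are more than $4\mu$ apart. So two estimates are within $2\mu$ of each other if and only if they have the same label.

While more than $L$ groups remain, two of them share a label, and so the next single-linkage merge joins groups with the same label. The final $L$ groups are therefore the true clusters.

If Step 2 uses $X$, each estimate equals its true subspace, and the same argument applies with $\mu=0$. ∎

## Appendix B A COUNTER-EXAMPLE IN DIMENSION FOUR

This appendix proves Proposition 3.2. It is not used in the proof of Theorem 3.1.

**The configuration.** Let $m\ge7$, $h=\pi/m$ and $w_k=(\cos kh,\sin kh)$. Following [6], consider the subsets of $\mathbb R^4$

$$\mathcal A=\{(w_k,sh,s'h)\},\qquad \mathcal B=\{(sh,s'h,w_k)\},\qquad k\in\mathbb Z_{2m},\ \ s,s'\in\{\pm1\}.$$

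For $x=(w_k,sh,s'h)$, let $T(x)$ consist of the two points obtained by changing $k$ by $\pm1$ and the two obtained by flipping one sign. Put $q=(1-\cos h)/2\le h^2/4$ and $\nu=(w_k,sq/h,s'q/h)$. Then:

> (∗) The set $T(x)$ is a basis in which $x$ has positive coordinates. The vector $\nu$ that has inner product 1 with each member of $T(x)$ satisfies $|\langle\nu,x'\rangle|<1$ for every point $x'$ other than $\pm x$ and the members of $\pm T(x)$.

Indeed, the coordinates are $\frac12,\frac12,q,q$. The inner product of $\nu$ with $(w_j,\tilde sh,\tilde s'h)$ is $\cos((j-k)h)+q(s\tilde s+s'\tilde s')$. This equals 1 on $T(x)$ and is less than 1 on the rest of $\mathcal A\setminus\{x\}$, and $\mathcal A=-\mathcal A$. On $\mathcal B$ the inner product has absolute value at most $\sqrt2(h+q/h)<1$. By symmetry, (∗) also holds for the points of $\mathcal B$.

Each of the quadruples

$$Q_A=\{(1,0,sh,s'h)\}\subset\mathcal A,\qquad Q_B=\{(sh,h,\cos h,s'\sin h)\}\subset\mathcal B$$

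spans a hyperplane and satisfies the single relation $\sum\eta(x)x=0$, where $\eta(x)=ss'$. The unit normals are $n_A=e_2$ and $n_B=(0,\cos h,-h,0)/\sqrt{\cos^2h+h^2}$. Thus $\kappa=\langle n_A,n_B\rangle\to1$ as $m\to\infty$. Fix $m$ and $\gamma\in(1,2)$ such that

$$2(1+\kappa)\gamma^2>K. \tag{B.1}$$

Normalize the points and keep one from each antipodal pair, retaining $Q_A$ and $Q_B$. The members of $T(x)$ are now data points up to sign. Both (∗) and (B.1) survive small perturbations, and we keep the same notation after each one.

**General position.** Treat $Q_A$, $Q_B$ and each remaining point as blocks, and apply a separate small generic rotation to each block. A quadruple other than $Q_A$ and $Q_B$ meets each block in an independent set, so some choice of rotations makes it a basis. Its determinant is analytic in the rotations, and is therefore generically nonzero.

Next replace each $x\in Q_A$ by $\sqrt{1-t^2}\,x+t\,\eta(x)n_A$, and do the same for $Q_B$ with $n_B$. For a small fixed $t>0$, these two quadruples have smallest singular value $2t$, and all others have a larger one. Assumption 3.1 thus holds with $\sigma=2t$.

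**The noise.** Embed $\mathbb R^4$ in $\mathbb R^5$. Let $R_A(\theta)$ be the plane rotation turning $n_A$ towards $e_5$ by the angle $\theta$, and let $R_B(\theta)$ turn $n_B$ towards $-e_5$. Write $H_A(\theta)$ and $H_B(\theta)$ for the images of $\mathbb R^4$. The inner product of their normals gives

$$\Delta(\theta):=d(H_A(\theta),H_B(\theta))=1-(\cos^2\theta-\kappa\sin^2\theta)^2\sim2(1+\kappa)\theta^2\qquad(\theta\to0).$$

Let $\phi=\arctan(\xi/t)$, so that $\phi^2\sim d\xi^2/\sigma^2$ as $\xi\to0$. Adding the noise $\pm\xi\eta(x)e_5$ to the points of $Q_A$ makes their span $H_A(\pm\phi)$. Adding $\mp\xi\eta(x)e_5$ to the points of $Q_B$ makes their span $H_B(\pm\phi)$. All other points receive no noise.

Take two copies of the configuration, in orthogonal copies of $\mathbb R^5$, and set $L=3$.

- In the first copy, $\mathcal A\cup\mathcal B$ is cluster 1. Choose the noise so that $Q_A$ and $Q_B$ span $H_A(\phi)$ and $H_B(\phi)$.
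- In the second copy, $\mathcal A$ is cluster 2 and $\mathcal B$ is cluster 3. Choose the opposite noise. Then apply $R_A(\gamma\phi)$ to cluster 2 and $R_B(\gamma\phi)$ to cluster 3, noise included. The two quadruples now span $H_A((\gamma-1)\phi)$ and $H_B((\gamma-1)\phi)$.

**Admissibility.** Subspaces in different copies have angular distance 4. The true subspaces of clusters 2 and 3 have distance $\Delta(\gamma\phi)$, which exceeds $Kd\xi^2/\sigma^2$ for small $\xi$ by (B.1).

The inradii are positive and do not depend on $\xi$. Fix $0<\lambda<\min_\ell\rho_\ell\sigma/2$ so small that each $x-\lambda\nu$ has positive coordinates in $T(x)$. At $\xi=0$, property (∗) shows that these coordinates solve (3.1) with residual $\lambda\nu$, and that the optimality inequalities are strict outside $T=T(x)$.

Let $y$ and $Y_T$ be the observed versions of $x$ and of the signed points of $T$. For small $\xi$, the vector $(Y_T^\top Y_T)^{-1}(Y_T^\top y-\lambda\mathbf 1)$ is still positive and the strict inequalities persist. So the solution is unique and has support $T$. The graph thus has four components, namely the two copies of $\mathcal A$ and the two copies of $\mathcal B$. In particular SEP holds, and (3.6) holds for small $\xi$.

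**Failure.** With positive probability, Step 2 picks the four distinguished quadruples. The two estimates from cluster 1 are then at distance $\Delta(\phi)$. The estimates from clusters 2 and 3 are at distance $\Delta((\gamma-1)\phi)$, which is smaller for small $\xi$. The only merge in Step 3 therefore joins clusters 2 and 3. ∎
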